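\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\csm}{\textnormal{\textsc{SC-Max}}}
\newcommand{\css}{\textnormal{\textsc{SC-Avg}}}
\newcommand{\cmix}{\textnormal{\textsc{SC-Mix}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathit{cost}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}[section]
\newtheorem{mechanism}{Mechanism}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Short Proofs of the Approximation Bounds for Facility Location\\ with Mixed Max and Sum Agent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing $k\geq 2$ facilities for agents in a metric space, where a fraction $r$ of the agents pay their largest distance to a chosen facility and the rest pay their average distance. For known locations and private types, Gruszecki and Anshelevich proved that minimizing the total average distance approximates the social cost within $3-\frac4k+\frac{2r}{k}\leq 3-\frac2k$. We give a short proof of this theorem, which consists of applying one inequality about a pair of agents twice. The proof also improves their guarantee for the case when $r$ is known, for every $k\geq2$. For $k=2$ it drops from $\sqrt3$ to $\frac{1+\sqrt5}{2}$.

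For private locations on a line, we prove their bound of 3 for the median mechanism without any case analysis. We use the lower median, which keeps the mechanism strategyproof when the number of agents is even.
\end{abstract}

\section{Introduction}
In strategic facility location, facilities must be chosen for agents who may lie if it benefits them. The same model describes the election of a committee by voters in an ideological space; see \cite{survey} for a survey. When an agent uses all of the chosen facilities, they may judge an outcome by the farthest facility or by the average distance. Gruszecki and Anshelevich \cite{GA} allowed both kinds of agents in one instance, and showed that a constant approximation is possible without learning who is of which kind. Our goal in this paper is to give short proofs of their approximation guarantees.

\subsection{Our Model}
We use the model of \cite{GA}. A set $\C$ of $n$ agents and a finite set $\F$ of possible facilities lie in a metric space with distance $d$; several of them may share a location. A \emph{solution} is a set $X\subseteq\F$ of size $k\geq2$, and we write $d(i,X)=\frac1k\sum_{x\in X}d(i,x)$. The agents are divided into max-type agents $M$ and sum-type agents $S$, with
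\[
\cost_i(X)=\max_{x\in X}d(i,x)\quad\text{for } i\in M,
\qquad
\cost_i(X)=d(i,X)\quad\text{for } i\in S.
\]
Let $r=|M|/n$. The objective is $\cmix(X)=\sum_{i\in\C}\cost_i(X)$. It lies between two objectives that do not depend on the types:
\[
\css(X):=\sum_{i\in\C}d(i,X)\ \leq\ \cmix(X)\ \leq\ \sum_{i\in\C}\max_{x\in X}d(i,x)=:\csm(X).
\]
Throughout, $O$ is a solution minimizing $\cmix$, and $\OPT=\cmix(O)$. A solution $X$ is a $\rho$-approximation if $\cmix(X)\leq\rho\cdot\OPT$. A mechanism maps the agents' reports to a solution. It is \emph{strategyproof} if, whatever the others report, no agent can lower their own cost by a false report.

\subsection{Our Contributions}
We first consider known locations and private types, in an arbitrary metric space. The main theorem of \cite{GA} (Theorem 2.2 there) says that an optimum for $\css$ is a $\left(3-\frac4k+\frac{2r}{k}\right)$-approximation. Its proof rests on two separate estimates. The first partitions $M$ by farthest facility and double counts weighted pairs of facilities. The second controls the farthest distances of the sum-type agents. They are combined by tracking the coefficients of three different sums.

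We replace both estimates by a single inequality about two agents and one solution (Lemma~\ref{lem:pair}). It has a three-line proof and involves neither types nor optimality, so it can be used in both directions. The theorem then follows by treating one max-type agent at a time, with no partition, double counting, or comparison of coefficients.

The shorter argument also gives better constants. Our bound for the $\css$ optimum is strictly smaller than that of \cite{GA} when $k\geq3$ and $r<1$, and equal to it otherwise. When $r$ is known to the mechanism, the guarantee improves for every $k\geq2$, from
\[
\frac{2}{1-k+\sqrt{k^2-k+1}}-1
\qquad\text{to}\qquad
1+\frac{2(k-1)\left(\sqrt{k^2+1}-1\right)}{k^2}.
\]

Next we consider private locations on a line. The proof in \cite{GA} that the $k$ facilities closest to the median form a 3-approximation uses a structure theorem for optimal solutions and five lemmas, one of which is a charging argument with four cases. We obtain it from one chain of triangle inequalities (Theorem~\ref{thm:three}). The same argument covers agents who pay the average of their $\ell$ largest distances, with $\ell$ varying between agents. We do not revisit the lower bound of \cite{GA} or its results on unrestricted locations.

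\subsection{Related Work}
For $k=1$ on a line, choosing the facility closest to the median agent gives ratio 3, and no deterministic strategyproof mechanism does better \cite{FFG}. Kanellopoulos, Voudouris, and Zhang \cite[Theorem 3.1]{KVZ} proved the upper bound of 3 for $k=2$ when all agents are sum-type. Our proof of Theorem~\ref{thm:three} uses their idea. What we add is to carry it out for each facility separately, after which the agent types play no role.

For general metrics, Han and Anshelevich \cite{HA} showed that an optimum for $\css$ is a 3-approximation when all agents are max-type. Observation~\ref{obs:swap} is theirs, and is also used in \cite{GA}. From \cite{GA} we keep the plan of bounding how much the max-type agents pay above their average distances, and the idea of switching between the optima for $\css$ and $\csm$. Our Lemma~\ref{lem:pair} is a pointwise form of their Lemma 2.1; its direct proof and its second use are the new steps. The walk in that proof is the quadrilateral inequality of metric voting (see, e.g., \cite{GKM}). The saving of $\frac2k$ from one exceptional term resembles the saving in the bound $3-\frac2n$ for random dictatorship \cite{AP}. We know of no proof of the mixed-type bounds other than those in \cite{GA}. All proofs below are self-contained.

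\section{Unknown Agent Types}\label{sec:types}
In this section the metric is arbitrary, the locations are public, and the types are private. Our mechanisms break ties by a fixed rule and never read the reported types, so they are strategyproof.

\paragraph{Notation:} Let $A$ be any optimum for $\css$, let $B$ be any optimum for $\csm$, and let $\theta=1-\frac2k\in[0,1)$. We use the optimality of $A$ only through the following facts.

\begin{observation}\label{obs:swap}
$\css(A)\leq\OPT$, and $\sum_{j\in\C}d(j,a)\leq\csm(O)$ for every $a\in A$.
\end{observation}
\begin{proof}
First, $\css(A)\leq\css(O)\leq\OPT$. The second claim is clear if $a\in O$. Otherwise there is some $o\in O\setminus A$. Replacing $a$ by $o$ in $A$ cannot decrease $\css$, so $\sum_j d(j,a)\leq\sum_j d(j,o)\leq\csm(O)$.
\end{proof}

The difficulty with mixed types is that an agent's largest distance can be far above their average distance. The next lemma bounds this gap using the distances of any agent we like.

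\begin{lemma}\label{lem:pair}
For every solution $X$, facility $x\in X$, and agents $i,j\in\C$,
\[
d(i,x)-d(i,X)\leq d(j,X)+\theta\,d(j,x).
\]
\end{lemma}
\begin{proof}
Walking from $i$ to $x$ through a facility $y\in X$ and then $j$ gives the first line below, and the second is an identity:
\begin{align*}
d(i,x)-d(i,y)&\leq d(j,y)+d(j,x) &&\text{for the $k-1$ facilities } y\neq x,\\
d(i,x)-d(i,y)&= d(j,y)-d(j,x) &&\text{for } y=x.
\end{align*}
The lemma is the average of these $k$ relations.
\end{proof}

We now prove the main theorem by applying the lemma once to $O$ and once to $A$.

\begin{theorem}\label{thm:avg}
Every optimum for $\css$ is an $\alpha(r)$-approximation for $\cmix$, where
\[
\alpha(r)=1+(1+\theta)\bigl(r+\theta(1-r)\bigr)\ \leq\ 3-\frac4k+\frac{2r}{k}\ \leq\ 3-\frac2k.
\]
\end{theorem}
\begin{proof}
Fix $i\in M$. For $j\in S$ and $o\in O$, Lemma~\ref{lem:pair} with the two agents exchanged gives
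\[
d(j,o)-\cost_j(O)\leq d(i,O)+\theta\,d(i,o)\leq(1+\theta)\,\cost_i(O).
\]
Only the agents in $S$ pay more in $\csm$ than in $\cmix$, so
\begin{equation}\label{eq:max}
\csm(O)\leq\OPT+(1+\theta)\,|S|\,\cost_i(O).
\end{equation}
Let $a$ be a facility of $A$ farthest from $i$. Summing Lemma~\ref{lem:pair} over all $j\in\C$ gives
\begin{align*}
n\bigl[\cost_i(A)-d(i,A)\bigr]
&\leq\css(A)+\theta\sum_{j\in\C}d(j,a)\\
&\leq\OPT+\theta\,\csm(O) &&\text{by Observation~\ref{obs:swap}}\\
&\leq(1+\theta)\bigl[\OPT+\theta\,|S|\,\cost_i(O)\bigr] &&\text{by \eqref{eq:max}.}
\end{align*}
Now sum over $i\in M$ and divide by $n$. Since $\sum_{i\in M}\cost_i(O)\leq\OPT$, we get
\[
\cmix(A)-\css(A)\leq(1+\theta)\bigl(r+\theta(1-r)\bigr)\OPT.
\]
Adding $\css(A)\leq\OPT$ proves the ratio $\alpha(r)$. Finally, $1+\theta\leq2$ gives
\[
\alpha(r)\leq1+(1+\theta)r+2\theta(1-r)=3-\frac4k+\frac{2r}{k}.\qedhere
\]
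\end{proof}

Inequality \eqref{eq:max} also settles the quality of $B$. The next theorem implies the bound $1+2\frac{|S|}{|M|}$ of \cite[Theorem 2.3]{GA}.

\begin{theorem}\label{thm:max}
If $r>0$, every optimum for $\csm$ is a $\beta(r)$-approximation for $\cmix$, where $\beta(r)=1+(1+\theta)\frac{1-r}{r}$.
\end{theorem}
\begin{proof}
We have $\cmix(B)\leq\csm(B)\leq\csm(O)$. Apply \eqref{eq:max} to an agent $i\in M$ with $\cost_i(O)\leq\OPT/|M|$.
\end{proof}

A mechanism that knows $r$ can use whichever of $A$ and $B$ has the better guarantee. This gives a stronger form of \cite[Theorem 2.4]{GA}.

\begin{theorem}\label{thm:ratio}
If the agent locations and the fraction $r$ are known, there is a deterministic strategyproof mechanism whose approximation ratio for $\cmix$ is at most
\[
\gamma_k=1+\frac{2(k-1)\left(\sqrt{k^2+1}-1\right)}{k^2}\ <\ \frac{2}{1-k+\sqrt{k^2-k+1}}-1.
\]
\end{theorem}
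\begin{proof}
The function $\alpha$ is increasing and $\beta$ is decreasing. They are equal when $2r^2+2(k-1)r=k$, which holds at $r^*=\frac12\left(1-k+\sqrt{k^2+1}\right)\in(0,1)$. Return $A$ if $r\leq r^*$, and $B$ otherwise. The ratio is at most $\alpha(r^*)=\beta(r^*)$, and this equals $\gamma_k$ because $\frac{1-r^*}{r^*}=\frac{\sqrt{k^2+1}-1}{k}$.

For the comparison, $r_0=1-k+\sqrt{k^2-k+1}$ is the positive root of $r^2+2(k-1)r=k$. Hence $r^*<r_0$, and $\gamma_k=\alpha(r^*)<3-\frac4k+\frac{2r_0}{k}=\frac{2}{r_0}-1$.
\end{proof}

The following examples show that Theorem~\ref{thm:avg} is tight for $k=2$, and asymptotically tight as $k\to\infty$, for each fixed rational $r\in(0,1]$.

\begin{example}
Let $k=2$. On a line, put facilities at $0,1,1,2$, half of the agents at $0$, and the other half at $2$. Every solution is optimal for $\css$. The solution $\{0,2\}$ has cost $(1+r)n=\alpha(r)n$, while the two facilities at $1$ have cost $n$.
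\end{example}

\begin{example}
Let $k\geq4$ and $g=\lfloor\sqrt k\rfloor$. Take the shortest-path metric of a graph on vertices $s,o,v_1,\dots,v_g,a_1,\dots,a_g$. Each $v_t$ has edges of length $1$ to $s$ and to all $a_u$ with $u\neq t$, and an edge of length $1+3/g$ to $o$. Put the sum-type agents at $s$, and $|M|/g$ max-type agents at each $v_t$. There are $k-g$ facilities at $s$, one at each $a_t$, and $g$ at $o$.

The total distances from the agents to $s$, $a_t$, and $o$ are, respectively,
\[
|M|\ <\ |M|+2|S|+2|M|/g\ <\ |M|+2|S|+3n/g.
\]
Thus $A$ consists of the facilities at $s,a_1,\dots,a_g$. Since $d(v_t,a_t)=3$, it has cost at least $3rn$. The facilities at $s$ and $o$ have cost at most $rn(1+3/g)+n(2g+3)/k$, so the ratio tends to $3$.
\end{example}

\section{Unknown Agent Locations}\label{sec:locations}
We now let both types and locations be private, and assume that the metric is a line.

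\begin{mechanism}
Let $\mu$ be the lower median of the reported locations, that is, the $\lceil n/2\rceil$-th smallest. Mechanism $Med^*$ returns the $k$ facilities closest to $\mu$, breaking ties by a fixed order.
\end{mechanism}

For even $n$, the definition in \cite{GA} takes the midpoint of the two middle reports instead. That version can be manipulated. With $k=2$, $\F=\{0,1,2,3\}$, and agents at $0$ and $5$, the first agent changes the outcome from $\{2,3\}$ to $\{0,1\}$ by reporting $-5$. We therefore prove strategyproofness for the lower median. The approximation bound holds for both versions when reports are truthful.

Call a bijection $\pi:Y\to Z$ between two solutions a \emph{pairing} if it fixes every facility in $Y\cap Z$. A pairing sends $Y\setminus Z$ to $Z\setminus Y$. So if $Y$ consists of $k$ facilities closest to a point $\mu$, then
\begin{equation}\label{eq:closest}
d(\mu,y)\leq d(\mu,\pi(y))\qquad\text{for all } y\in Y.
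\end{equation}
The following is immediate for both the maximum and the average.

\begin{observation}\label{obs:shift}
Let $\pi:Y\to Z$ be a pairing and $t\geq0$. If $d(i,y)\leq d(i,\pi(y))+t$ for all $y\in Y$, then $\cost_i(Y)\leq\cost_i(Z)+t$.
\end{observation}

\begin{theorem}\label{thm:sp}
On a line, $Med^*$ with the lower median is strategyproof.
\end{theorem}
\begin{proof}
Suppose that a lie by agent $i$ moves the median from $\mu$ to $\mu'\neq\mu$, and the outcome from $Y$ to $Z$. An agent strictly to one side of the lower median cannot move it toward that side, so $\mu$ lies weakly between the true location of $i$ and $\mu'$.

Take a pairing $\pi:Y\to Z$ and any $y\in Y$. The function $f(p)=(p-y)^2-(p-\pi(y))^2$ is affine in $p$. Applying \eqref{eq:closest} to $\pi$ and to $\pi^{-1}$ gives $f(\mu)\leq0\leq f(\mu')$. Hence $f\leq0$ at the location of $i$, which means $d(i,y)\leq d(i,\pi(y))$. By Observation~\ref{obs:shift}, $\cost_i(Y)\leq\cost_i(Z)$.
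\end{proof}

Any median of points on a line minimizes the total distance to them. This is the only property of the line that the approximation bound needs.

\begin{theorem}\label{thm:three}
In any metric space, let $\mu$ be a point with $\sum_{i\in\C}d(i,\mu)\leq\sum_{i\in\C}d(i,x)$ for all $x\in\F$. Then any set $Y$ of $k$ facilities closest to $\mu$ is a 3-approximation for $\cmix$. In particular, on a line, $Med^*$ returns a 3-approximation when the reports are truthful.
\end{theorem}
\begin{proof}
Take a pairing $\pi:Y\to O$. For every agent $i$ and every $y\in Y$, by \eqref{eq:closest},
\[
d(i,y)\leq d(i,\mu)+d(\mu,y)\leq d(i,\mu)+d(\mu,\pi(y))\leq d(i,\pi(y))+2d(i,\mu).
\]
By Observation~\ref{obs:shift}, $\cost_i(Y)\leq\cost_i(O)+2d(i,\mu)$. Averaging the hypothesis over $x\in O$ gives $\sum_i d(i,\mu)\leq\css(O)\leq\OPT$. Summing over the agents now gives $\cmix(Y)\leq3\cdot\OPT$.
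\end{proof}

\section{Other Agent Types}
The conclusion of \cite{GA} proposes studying $\ell$-centrum agents, who care about their $\ell$ largest distances. We normalize these costs in the same way as the sum-type cost: agent $i$ has a private type $\ell_i\in\{1,\dots,k\}$ and pays the \emph{average} of their $\ell_i$ largest distances to the chosen facilities.

\begin{theorem}
For any mix of normalized $\ell$-centrum types, there is a deterministic strategyproof 3-approximation for the total agent cost (i) in any metric space if locations are known, and (ii) on a line if locations are private.
\end{theorem}
\begin{proof}
Section~\ref{sec:locations} uses only two properties of the costs: Observation~\ref{obs:shift}, and $\cost_i(X)\geq d(i,X)$. Both hold for the average of the $\ell_i$ largest distances. For (ii), use $Med^*$. For (i), let $\mu\in\F$ minimize the total distance to the agents, and return the $k$ facilities closest to $\mu$. This ignores the reported types, and Theorem~\ref{thm:three} applies.
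\end{proof}

\section{Conclusion}
For known locations, the guarantees of \cite{GA} for mixed max and sum agents follow from one inequality about two agents, used once in each direction. On a line, their bound of 3 follows by comparing solutions one facility at a time. We have not determined the exact ratio of the $\css$ optimum for fixed $k\geq3$. Our examples concern only that solution, so they also leave open how well the best strategyproof mechanism can do when only the types are private.

\end{document}
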